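# A conditional 2^{L−o(L)} lower bound for computing the spark of an L-atom dictionary

Claude

*Autonomous unpublished manuscript*

**The spark of a dictionary is the least number of its atoms that are linearly dependent. Donoho and Elad, who used it to decide uniqueness of sparse representations, remarked that computing it for L atoms takes 2^L steps. We give a subexponential-time reduction from Max-SAT, with L variables and at most L^{8/7} clauses of any length, to the spark of integer dictionaries with exactly L atoms. Hence, unless this Max-SAT problem has a randomized (2−ε)^L-time algorithm, the base 2 cannot be lowered, and exhaustive search has the optimal exponent at every fixed redundancy. Unconditionally, we show that a randomized algorithm can save a factor 2^{Ω(L^{1/3})}. Under the same hypothesis, the lower bound extends to sparse representation in Vandermonde dictionaries, to uncertainty principles for two orthobases, and to testing uniqueness in real phase retrieval.**

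A sparse description of a signal is most useful when it is known to be the only one. Let **D** be an $N\times L$ matrix with $L>N$, whose columns we call atoms, and consider

$$(P_0)\qquad \text{Minimize }\|\gamma\|_0\quad\text{subject to}\quad \mathbf D\gamma=\underline y. \qquad [1]$$

Donoho and Elad (1) defined Spark(**D**) as the least number of linearly dependent atoms, and showed that a representation with fewer than Spark(**D**)/2 terms is the unique solution of $(P_0)$. They put the cost of evaluating Spark at $2^L$ steps, without proof. In its place they developed lower bounds from the Gram matrix and upper bounds from $\ell^1$ minimization.

Spark is NP-hard to compute (2–4) and is also hard to approximate (5). These facts do not locate the base of the exponential. The classical reductions that spend one atom per Boolean choice start from subset sum (2, 6), which can be solved in about $2^{L/2}$ steps (7). Fine-grained lower bounds have been given for regression with fixed sparsity (8), and for codes over finite fields in terms of their dimension (9). We know of no earlier result deriving the base 2 for Spark from a hypothesis about satisfiability.

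We ask two questions: (*i*) can the base 2 be lowered, and (*ii*) can more than a polynomial factor be saved at all?

Our dictionaries have integer entries unless stated otherwise, and $|\mathbf D|$ denotes their length in bits. Normalizing the atoms does not change Spark, and neither does allowing complex coefficients. Randomized algorithms may err with probability 1/3.

A *formula* $\varphi$ is a list of clauses, each a disjunction of any number of literals. We identify an assignment with its set $S$ of true variables, and write $v_\varphi(S)$ for the number of clauses it violates. Max-SAT asks whether some $S$ has $v_\varphi(S)\le v_0$. Ordinary satisfiability is the case $v_0=0$.

**Hypothesis H.** *For no $\varepsilon>0$ does a randomized algorithm solve Max-SAT, on formulas with $L$ variables and at most $L^{8/7}$ clauses, in time $O((2-\varepsilon)^L)$.*

Our main result is an unconditional reduction from this problem to Spark, using one atom per variable. Under H, it answers question *i* in the negative, even when Spark is promised to be $N$ or $N+1$. We answer question *ii* positively, by a randomized algorithm and without any hypothesis.

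The difficulty in the reduction is that a hard dictionary can have no small dependent set, since exhaustive search would find one early. This rules out the usual assembly from small gadgets. We work instead with a single Vandermonde matrix, and place the gadgets in congruences satisfied by its nodes. A residue calculation then compresses the whole formula into one short linear combination of symmetric functions of the selected nodes.

Packing data by Chinese remaindering and guessing a short integer result is an idea of Williams (10), developed in refs. 11 and 12. We also use modulus-amplifying polynomials (13). The new step is to carry out such a compression while keeping every $N-1$ atoms independent.

We give three applications, each conditional on H.

- Sparse Representation: $(P_0)$ has no $(2-\varepsilon)^L$-time algorithm, even for Vandermonde dictionaries.
- Two Orthobases: The optimal support uncertainty principle for two orthobases of $\mathbf R^N$ cannot be computed in time $(4-\varepsilon)^N$.
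- Phase Retrieval: The same bound holds for deciding whether $2N-1$ magnitude measurements determine every real signal up to sign.

Note: Bounds of this kind have usually rested on the Strong Exponential Time Hypothesis. Its randomized form implies H, by the sparsification lemma (14). A subexponential algorithm for 3-SAT, which would refute that hypothesis, was announced in 2026 (15), so it matters that our reduction allows polynomially more clauses than variables. The reported time for $n$ variables is $\exp(n(\log\log n)^{O(1)}/\sqrt{\log n})$ (16). On the standard 3-SAT encoding of $L^{8/7}$ long clauses, this exceeds $2^L$. The recent algorithms for Max-$k$-SAT (16) concern fixed $k$. We know of no algorithm contradicting H. Should H fail, Theorems 1 and 3 would stand, but the lower bounds would lose their support.

## The Subset-Sum Case

Let $0<N<L$, and let $t_1,\dots,t_L$ be distinct integers, called *nodes*. Let **V** be the $(N+1)\times L$ matrix with columns $(1,t_i,\dots,t_i^N)^T$. For a set $S$ of indices, $e_r(S)$ denotes the $r$th elementary symmetric function of $(t_i:i\in S)$. Thus $e_0=1$, and $e_r(S)=0$ for $r>|S|$.

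The classical reductions (2, 6) make $N$ atoms dependent exactly when $e_1(S)$ has a prescribed value. The same linear algebra handles any linear equations in the $e_r$; compare ref. 17.

**Lemma 1.** *Suppose we are given the nodes and a system of homogeneous linear equations in $e_0,\dots,e_N$ with integer coefficients, one of which is $e_1=\hat e_1e_0$. In polynomial time we can construct a nonzero $\underline y\in\mathbf Z^{N+1}$ and an $N\times L$ integer dictionary $\mathbf D$ such that, for $|S|=N$, the following are equivalent:*

*(a) $S$ solves the system;*

*(b) $\underline y$ lies in the span of the columns of $\mathbf V$ indexed by $S$;*

*(c) the atoms of $\mathbf D$ indexed by $S$ are dependent.*

*Moreover, Spark($\mathbf D$) is $N$ or $N+1$.*

*Proof:* Put $P_S(x)=\prod_{i\in S}(x-t_i)=\sum_r(-1)^re_r(S)x^{N-r}$. The equations read $\Lambda_h(P_S)=0$ for $h=0,1,\dots$, where the $\Lambda_h$ are integer linear functionals on polynomials of degree at most $N$.

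Since $|e_r(S)|\le\prod_i(1+|t_i|)$, we can choose an integer $B$ of polynomial length exceeding every $|\Lambda_h(P_S)|$. Then $\Lambda=\sum_hB^h\Lambda_h$ vanishes at $P_S$ exactly when all the $\Lambda_h$ do. Set $\underline y=(\Lambda(1),\dots,\Lambda(x^N))^T$.

The columns of **V** indexed by $S$ span the hyperplane orthogonal to the coefficient vector of $P_S$. That vector has inner product $\Lambda(P_S)$ with $\underline y$, so *a* and *b* are equivalent.

Two sets differing by a single exchange have different $e_1$, and so cannot both be solutions. In particular $\underline y\ne0$. Choose an $N\times(N+1)$ integer matrix **Z** whose kernel is spanned by $\underline y$, and put $\mathbf D=\mathbf{ZV}$. Then *b* and *c* are equivalent. Finally, if $N-1$ atoms were dependent, adding either of two further atoms would give two solutions differing by an exchange. ∎

Prescribing $e_1,\dots,e_d$ amounts to prescribing $d$ power sums. These are additive in $S$, so the method of ref. 7 still solves such systems in about $2^{L/2}$ steps. We will add one equation that is not additive.

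## A Reduction Theorem for General Formulas

Throughout this section $L$ is sufficiently large, logarithms have base 2, and $\tilde O$ hides powers of $\log L$. Set

$$k=\lceil\log^2L\rceil,\quad C=\lceil L^{1/7}\log^4L\rceil,\quad s=\lceil L^{1/6}\rceil,\quad J=s^2,\quad K=sC. \qquad [2]$$

We discard tautologies and repeated literals. Empty clauses are allowed, and are always violated.

**Narrow Formulas.** Call a formula *narrow* if it has at most $L^{8/7}$ clauses, each clause has at most $k$ literals, and each variable occurs in at most $C$ clauses. The next lemma uses Schuler's width reduction (18), which was applied to Max-SAT in ref. 19.

**Lemma 2.** *Given a formula $\varphi$ with $L$ variables and at most $L^{8/7}$ clauses, we can list narrow formulas on the same variables, in time $2^{O(L/\log L)}$, with two properties. For every $S$, some listed $\psi$ has $v_\psi(S)=v_\varphi(S)$. For every listed $\psi$, $\min v_\psi\ge\min v_\varphi$.*

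*Proof:* While some clause has more than $k$ literals, select $k$ of them and branch. In the first branch, shorten the clause to these literals. In the second, set them all false and simplify the formula.

A path takes the first branch at most $L^{8/7}$ times and the second at most $L/k$ times. Hence there are $L^{O(L/k)}=2^{O(L/\log L)}$ leaves. At a leaf, at most $kL^{8/7}/C=O(L/\log^2L)$ variables occur more than $C$ times. Substitute values for these in all possible ways. Substituted variables remain as unused variables.

Following the branches that agree with $S$ gives the first property. For the second, take any assignment for $\psi$ and overwrite it with the substituted values. The result violates no more clauses of $\varphi$ than the assignment did of $\psi$. ∎

Now fix a narrow formula $\psi$.

**Packing the Clauses.** Introduce $(k+1)s^3$ *slots*, with $s^3$ of each *type* $\nu\in\{0,\dots,k\}$. Give slot $l$ the modulus $m_l$, defined as the least power of the $l$th prime exceeding $(J+1)^{k+1}$. Put $\Pi=\prod_lm_l$.

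For each of the first $K$ primes $p>L$, let $q$ be the least power of $p$ with $q^s>Jk(L\Pi)^k$. Call the set of these prime powers $\mathcal Q$. Then

$$\log\Pi=\tilde O(s^3),\qquad \log q=\tilde O(s^2). \qquad [3]$$

Give the clauses distinct labels $(q,j,l)$, with $q\in\mathcal Q$ and $1\le j\le J$, subject to two rules:

- the type of slot $l$ is the number of negated variables in the clause;
- clauses sharing a variable receive different $q$.

This can be done greedily. The second rule excludes at most $kC\le K/2$ values of $q$. That leaves at least $KJs^3/2\ge LC/2$ labels of the right type, which is more than the number of clauses.

Let $B_{q,j}$ be the set of variables in clauses labeled $(q,j,\cdot)$, and let $B_{q,0}$ be the set of variables in no clause labeled $(q,\cdot,\cdot)$. For each $q$, these sets partition the variables.

A variable $i\notin B_{q,0}$ lies in exactly one clause whose label begins with $q$. If that clause has slot $l$, define the weight $0\le a_{q,i}<\Pi$ by

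$$a_{q,i}\equiv\begin{cases}-1 \pmod{m_l}&\text{if $i$ occurs unnegated,}\\ \ \ J\pmod{m_l}&\text{if $i$ occurs negated,}\end{cases}\qquad a_{q,i}\equiv0\pmod{\Pi/m_l}.$$

Writing $e_r[\,\cdot\,]$ for the elementary symmetric function of a list, put

$$\Phi_q(S)=\sum_{j=1}^J\sum_{r=1}^k e_r[\,a_{q,i}:i\in S\cap B_{q,j}\,]. \qquad [4]$$

By the choice of $q$, we have $0\le\Phi_q(S)<q^s$.

**Lemma 3.** *The number $v_\psi(S)$ can be computed in polynomial time from the numbers $\Phi_q(S)$, $q\in\mathcal Q$.*

*Proof:* Fix $q$ and a slot $l$ of type $\nu$. Let $d\le J$ clauses have labels $(q,\cdot,l)$. Modulo $m_l$, the only nonzero weights in $B_{q,j}$ belong to the clause labeled $(q,j,l)$, if there is one. There are at most $k$ of them. Hence

$$\Phi_q(S)+d\equiv\sum_c\ \prod_{i\in S\cap c}(1+a_{q,i})\equiv\sum_c\pi_c\pmod{m_l},$$

where $c$ runs over these $d$ clauses. Here $\pi_c=0$ if an unnegated variable of $c$ lies in $S$. Otherwise $\pi_c=(J+1)^f$, where $f$ counts the negated variables of $c$ in $S$.

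A violated clause has $\pi_c=(J+1)^\nu$, and a satisfied clause has $\pi_c\le(J+1)^{\nu-1}$. The sum $\sum_c\pi_c$ is less than $m_l$, so its residue determines it. Dividing by $(J+1)^\nu$ and rounding down counts the violated clauses with these labels. Now sum over $q$ and $l$. ∎

Together the $\Phi_q$ have more than $L$ bits, so we cannot leave the sum over $j$ to be guessed term by term, and the dictionary must form it for us. Once it is formed, the $K$ totals occupy only $\tilde O(s^4C)$ bits; it is their $JK$ summands that exceed $L$ bits.

**Choosing the Nodes.** For a given $q$, define centers $\xi_j=1+jq$ for $1\le j\le J$. For every $q\in\mathcal Q$ we require

$$\begin{aligned}t_i&\equiv0&&\pmod q&&\text{if } i\in B_{q,0},\\ t_i&\equiv\xi_j-q^{s+1}a_{q,i}&&\pmod{q^{2s+1}}&&\text{if } i\in B_{q,j},\ j\ge1.\end{aligned}\qquad [5]$$

Number the pairs $(q,j)$ with $j\ge1$ as $\iota(q,j)=0,\dots,JK-1$. With $\tau=\lceil JK\log(L+1)\rceil$, we also require

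$$t_i\equiv\sum_{(q,j):\ j\ge1,\ i\in B_{q,j}}(L+1)^{\iota(q,j)}\pmod{2^\tau}. \qquad [6]$$

The moduli imposed on $t_i$ are pairwise coprime, and the second case of Eq. **5** applies to at most $C$ values of $q$. Among the first $L$ positive solutions for each $i$, we can choose distinct nodes. By Eq. **3**, they satisfy

$$\log t_i\le\log L+\tau+(K+2sC)\max_q\log q=\tilde O(s^3C). \qquad [7]$$

Most conditions in Eq. **5** are imposed only modulo $q$, although we will compute modulo $q^s$. This keeps the nodes short. In return, the nodes of $B_{q,0}$ contribute an unwanted factor, which we now show to be recoverable from a few symmetric functions.

*Definition 1, Profile:* The profile of $S$ is $(e_1(S),\dots,e_{3s}(S))$.

When $q$ is a power of $p$, congruences between rationals are understood in the ring $\mathcal O$ of fractions with denominator prime to $p$.

**Lemma 4.** *From the profile of $S$ we can compute in polynomial time, for every $q$ and $j\ge1$, the count $|S\cap B_{q,j}|$ and the residue*

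$$\prod_{i\in S\cap B_{q,0}}(1-t_i/\xi_j)\ \bmod q^s. \qquad [8]$$

*Proof:* By Eq. **6**, the counts are the digits in base $L+1$ of $e_1(S)\bmod 2^\tau$. Next let

$$\chi(x)=\sum_{d=0}^{s-1}\binom{2s-1}{d}x^d(1-x)^{2s-1-d}.$$

In $\mathbf Z[x]$, the polynomial $\chi$ is divisible by $(1-x)^s$, and $1-\chi$ is divisible by $x^s$. Nodes in $B_{q,0}$ are $0$ modulo $q$, and all other nodes are $1$ modulo $q$. Therefore

$$\sum_{i\in S\cap B_{q,0}}t_i^d\equiv\sum_{i\in S}t_i^d\chi(t_i)\pmod{q^s},\qquad1\le d<s.$$

The right side involves power sums of degree below $3s$, so Newton's identities compute it from the profile. Since $p>s$, the same identities then give $e_d(S\cap B_{q,0})$ modulo $q^s$ for $d<s$.

The product in Eq. **8** equals $\sum_d(-1/\xi_j)^de_d(S\cap B_{q,0})$. Its terms with $d\ge s$ are divisible by $q^s$. ∎

**One Linear Equation.** Put

$$E=k(J+s),\qquad w=E+s,\qquad G=w+kJ.$$

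All three numbers are $\tilde O(s^2)$.

**Lemma 5.** *Given $q$ and a profile, we can compute in polynomial time integers $c_0,\dots,c_G$ such that every $S$ with that profile satisfies*

$$\sum_{r=0}^Gc_re_r(S)\equiv q^E\,\Phi_q(S)\pmod{q^{E+s}}. \qquad [9]$$

*Proof:* Write $S_j=S\cap B_{q,j}$. For $i\in S_j$ with $j\ge1$, write $t_i=\xi_j-q^{s+1}\alpha_i$, so that $\alpha_i\equiv a_{q,i}\pmod{q^s}$. Define

$$R_0(x)=\prod_{i\in S_0}\Big(1-\frac{t_i}x\Big),\qquad R_j(x)=\prod_{i\in S_j}\Big(1+\frac{q^{s+1}\alpha_i}{x-\xi_j}\Big)\quad(j\ge1).$$

Their product is

$$R(x)=\frac{\sum_r(-1)^re_r(S)\,x^{-r}}{\prod_{j\ge1}(1-\xi_j/x)^{|S_j|}}. \qquad [10]$$

For $W\in\mathbf Z[x]$ of degree below $G$, let $\langle W\rangle$ be the coefficient of $x^{-1}$ in the expansion of $RW$ at infinity. By Eq. **10**, this is an integer linear combination of $e_0(S),\dots,e_G(S)$. Its coefficients depend only on $W$ and the counts $|S_j|$, which Lemma 4 supplies.

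On the other hand, $\langle W\rangle$ is the sum of the residues of $RW$ at $0,\xi_1,\dots,\xi_J$. We evaluate these for

$$W_{j,r}(x)=x^w(x-\xi_j)^{r-1}\prod_{h\ne j}(x-\xi_h)^k,\qquad1\le j\le J,\quad1\le r\le k.$$

Here and below $h$ ranges over $1,\dots,J$. These polynomials have degree below $G$. Put $E_r=k(J-1)+r(s+1)$, so that $E_r\le E_k=E$.

*At $\xi_j$.* Substitute $x=\xi_j+qz$. For $h\ne j$ we have $x-\xi_h=q(j-h+z)$, and $j-h$ is a unit of $\mathcal O$ because $p>J$. Consequently

$$R_h\in1+q^s\mathcal O[[z]],\qquad R_0\in\mathcal O[[z]],\qquad R_j=\sum_dq^{sd}\,e_d[\alpha_i:i\in S_j]\,z^{-d}.$$

Thus $RW_{j,r}\,dx=q^{r+k(J-1)}z^{r-1}R_j\,H(z)\,dz$, where

$$H(z)=x^wR_0\prod_{h\ne j}\big(R_h\cdot(j-h+z)^k\big)\in\mathcal O[[z]].$$

Only the terms of $R_j$ with $d\ge r$ contribute to the residue. Those with $d>r$ contribute multiples of $q^{E_r+s}$. Modulo $q^{E_r+s}$, the residue is therefore

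$$q^{E_r}\,u_j\,e_r[a_{q,i}:i\in S_j],\qquad u_j=\xi_j^wR_0(\xi_j)\prod_{h\ne j}(j-h)^k. \qquad [11]$$

The number $u_j$ is a unit of $\mathcal O$, and Lemma 4 determines it modulo $q^s$.

*At $\xi_h$, for $h\ne j$.* Substitute $x=\xi_h+qz$. Now $RW_{j,r}\,dx$ is $q^{r+k(J-1)}z^kR_h\,dz$ times an element of $\mathcal O[[z]]$. Only the terms of $R_h$ with $d\ge k+1$ contribute. The residue is divisible by $q^{r+k(J-1)+s(k+1)}$, and hence by $q^{E_r+s}$.

*At $0$.* All $R_h$ with $h\ge1$ lie in $\mathcal O[[x]]$, and $x^w$ divides $W_{j,r}$. The coefficient of $x^{-d}$ in $R_0$ is divisible by $q^d$, and only $d>w$ contributes. This residue is also divisible by $q^{E_r+s}$.

It follows that $\langle W_{j,r}\rangle$ is given by Eq. **11** modulo $q^{E_r+s}$. Choose integers $\bar u_j$ inverse to $u_j$ modulo $q^s$, and set

$$W=\sum_{j,r}q^{E-E_r}\,\bar u_j\,W_{j,r}.$$

By Eq. **4**, $\langle W\rangle\equiv q^E\Phi_q(S)\pmod{q^{E+s}}$, as required. ∎

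We can now assemble the reduction.

**Theorem 1: One Atom per Variable.** *There is a deterministic algorithm with the following behavior for all large $L$. Its input is a formula $\varphi$ with $L$ variables and at most $L^{8/7}$ clauses, an integer $v_0$, and an integer $0<N<L$. In time $2^{O(L/\log L)}$ it lists triples $(\mathbf V,\underline y,\mathbf D)$ as in Lemma 1, each of length $L^{O(1)}$, such that:*

*(a) if some $S$ with $|S|=N$ has $v_\varphi(S)\le v_0$, then some listed $\mathbf D$ has Spark $N$;*

*(b) if every $S$ has $v_\varphi(S)>v_0$, then every listed $\mathbf D$ has Spark $N+1$.*

*Proof:* For each narrow $\psi$ from Lemma 2, construct the nodes. By Eq. **7**,

$$0\le e_r(S)\le 2^{r\,\tilde O(s^3C)}.$$

We can therefore enumerate $2^{\tilde O(s^5C)}$ integer vectors that include all profiles. For each vector, run Lemma 5 for every $q$. Discard the vector if a step is undefined, which cannot happen for an actual profile.

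Chinese remaindering gives a single set of coefficients $0\le c_r<\prod_qq^{E+s}$ for which Eq. **9** holds for all $q$. These coefficients have $\tilde O(Ks^4)=\tilde O(s^5C)$ bits. Since $G=\tilde O(s^2)$, the number $F(S)=\sum_rc_re_r(S)$ satisfies

$$0\le F(S)\le2^{\tilde O(s^5C)}.$$

For a set $S$ with the given profile, $F(S)$ determines every $\Phi_q(S)$, by Eq. **9** and the bound $\Phi_q(S)<q^s$. By Lemma 3 it then determines $v_\psi(S)$.

Enumerate all integers $\hat F$ in this range, and keep those for which this decoding returns a value at most $v_0$. For each retained vector $(\hat e_1,\dots,\hat e_{3s})$ and value $\hat F$, apply Lemma 1 to the system

$$e_r=\hat e_re_0\quad(1\le r\le3s),\qquad\sum_{r=0}^Gc_re_r=\hat Fe_0, \qquad [12]$$

with $e_r$ read as zero for $r>N$.

A set of size $N$ solves one of these systems if and only if $v_\psi(S)\le v_0$. Lemmas 1 and 2 now give *a* and *b*. Every number involved has polynomial length. Finally, $s^5C=\tilde O(L^{41/42})$, which gives the running time. ∎

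## Lower and Upper Bounds for Computing Spark

**The Base 2.** Deciding whether Spark(**D**) $=N+1$ by exhaustive search takes $\binom LN$ determinants. Under H, the exponent is optimal at every fixed redundancy.

**Theorem 2: Lower Bound.** *Assume H. Fix $\varepsilon>0$ and rationals $0<\rho<1$ and $\kappa$ such that $N=\rho L+\kappa$ is an integer for infinitely many $L$. No randomized algorithm distinguishes Spark $N$ from Spark $N+1$, for $N\times L$ integer dictionaries, in time*

$$\binom LN^{1-\varepsilon}|\mathbf D|^{O(1)}.$$

*This remains true for the triples of Theorem 1 when $\mathbf V$ and $\underline y$ are also supplied. In particular, Spark cannot be computed in time $(2-\varepsilon)^L|\mathbf D|^{O(1)}$.*

*Proof:* Suppose such an algorithm exists, with $\varepsilon<1$. Take a Max-SAT instance as in H, and add $O(1)$ unused variables so that $N$ is an integer.

Negate each variable throughout the formula, independently with probability 1/2. A fixed assignment violating at most $v_0$ clauses becomes a uniformly random set. It has size $N$ with probability $\binom LN2^{-L}$. Apply Theorem 1, and test each listed dictionary by a majority of $O(L)$ runs.

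Repeating this $\lceil2^{L+2}/\binom LN\rceil$ times decides the instance with error below 1/3. The total time is $2^{L+o(L)}\binom LN^{-\varepsilon}$. Since $\binom LN=2^{\Omega(L)}$, this contradicts H. For the last assertion, take $N=L/2$. ∎

**A Superpolynomial Saving.** The bound $2^{L-o(L)}$ cannot be strengthened to $2^L/L^{O(1)}$. We combine a random modulus with table lookup, a device used for 3SUM in ref. 20.

**Theorem 3: Upper Bound.** *A randomized algorithm, using exponential memory, computes the Spark of any $N\times L$ integer dictionary in time $2^{L-b}|\mathbf D|^{O(1)}$, where $b=\lfloor L^{1/3}/2\rfloor$.*

*Proof:* We may assume $b\ge1$. For each $\sigma\le N$, multiply **D** on the left by a $\sigma\times N$ matrix with independent uniform entries in $\{1,\dots,L2^{L+5}\}$. The minor belonging to an independent set of $\sigma$ atoms is a nonzero polynomial of degree $\sigma$ in these entries. By the Schwartz–Zippel lemma and a union bound, all such minors are nonzero with probability at least 31/32.

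It remains to decide whether a $\sigma\times L$ integer matrix has a vanishing maximal minor. Choose a uniformly random prime $p\le2^{3b}$. For every matrix over $\mathbf F_p$ with $b$ columns and at most $b$ rows, record whether it has a vanishing maximal minor. This table takes time $2^{3b^3+b}L^{O(1)}$, which is within the bound because $3b^3\le3L/8$.

Now enumerate the subsets $T$ of the first $L-b$ columns with $0\le\sigma-|T|\le b$. We ask whether some completion of $T$ from the last $b$ columns is singular modulo $p$. If $T$ is dependent modulo $p$, the answer is yes. Otherwise, eliminate $T$ and look up the remaining matrix in the table.

Whenever the answer is yes, test all completions over the integers, and stop on finding a zero minor. Each unsuccessful round costs at most $2^b$ determinants, and can be charged to a distinct nonzero minor divisible by $p$.

A nonzero minor has $|\mathbf D|^{O(1)}$ prime factors, whereas there are $\Omega(2^{3b}/b)$ choices of $p$. The expected cost of unsuccessful rounds is therefore $2^{L-2b}|\mathbf D|^{O(1)}$. Stopping at a large constant multiple of the bound on the expected total time completes the proof. ∎

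The dictionaries in Theorem 2 have entries of polynomial length. The theorem makes no claim about dictionaries with bounded entries or small coherence.

## Applications

**Sparse Representation in Vandermonde Dictionaries.** The matrix **V** has the largest Spark possible for its size. Even so, representing a given signal in it is hard. By Lemma 1, $\underline y$ has a representation with at most $N$ columns of **V** exactly when Spark(**D**) $=N$. Theorem 2 with $N=L/2$ gives:

**Theorem 4.** *Assume H. For no $\varepsilon>0$ can a randomized algorithm solve $(P_0)$ in time $(2-\varepsilon)^L$ times a polynomial in the input length, even for integer signals and Vandermonde dictionaries with distinct integer nodes.*

**Uncertainty Principles for Two Orthobases.** For an orthogonal matrix **U**,

$$\text{Spark}([\mathbf I,\mathbf U])=\min_{x\ne0}\big(\|x\|_0+\|\mathbf Ux\|_0\big).$$

This is the best constant in the support uncertainty principle for the two bases. Orthogonality improves the coherence bound on Spark (theorem 6 of ref. 1). Under H, it does not improve the exponent of exact computation.

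**Theorem 5.** *Assume H. Let the input be an $n\times n$ real orthogonal matrix $\mathbf U$, with entries given as signed square roots of rationals. For no $\varepsilon>0$ can a randomized algorithm decide whether Spark$([\mathbf I,\mathbf U])=n+1$ in time $(4-\varepsilon)^n$ times a polynomial in the input length.*

*Proof:* We adapt the building-up construction for self-dual codes (21). Take a triple from Theorem 1 with $L=2N+2$.

Let $\Omega$ be diagonal, with entries $\omega_i=\prod_{h\ne i}(t_i-t_h)^{-1}$. Their signs alternate in the order of the nodes, so half are positive. Lagrange interpolation gives $\sum_i\omega_it_i^d=0$ for $d\le2N$, that is, $\mathbf V\Omega\mathbf V^T=0$.

Choose a rational vector $g$ with $\mathbf V\Omega g=\underline y$. Adding $\mathbf V^Tf$ to $g$ preserves this equation and changes $g^T\Omega g$ by $2f^T\underline y$. As $\underline y\ne0$, we can arrange that $g^T\Omega g=0$. For $\theta>0$ put

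$$\mathbf A=\begin{pmatrix}\mathbf V&\theta\underline y&\theta\underline y\\ \theta g^T&-1/2&1/2\end{pmatrix},\qquad\Omega'=\operatorname{diag}(\Omega,1,-1). \qquad [13]$$

This matrix has size $n\times2n$ with $n=N+2$, and direct multiplication gives $\mathbf A\Omega'\mathbf A^T=0$. Its maximal minors are of three kinds.

1. A minor using exactly one of the last two columns equals $\pm\frac12\det\mathbf V_T+\theta^2\beta_T$. Here $\det\mathbf V_T$ is a nonzero integer and $|\beta_T|\le2^{L^{O(1)}}$. A sufficiently small $\theta=2^{-L^{O(1)}}$ makes all these minors nonzero. In particular, **A** has rank $n$.

2. A minor using both last columns equals $\pm\theta\det[\mathbf V_S,\underline y]$, as one sees by subtracting one of those columns from the other. It vanishes exactly when $S$ is dependent in **D**.

3. A minor using neither vanishes exactly when the complementary minor does. Indeed, the kernel of **A** is the range of $\Omega'\mathbf A^T$. So a set of columns supports a nonzero kernel vector exactly when a nonzero combination of the rows vanishes on its complement.

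Hence Spark(**A**) $=n+1$ if and only if Spark(**D**) $=N+1$.

Scale column $i$ of **A** by $|\Omega'_{ii}|^{1/2}$, and collect the columns with positive and negative $\Omega'_{ii}$ into $n\times n$ matrices $\mathbf A_+$ and $\mathbf A_-$. Then $\mathbf A_+\mathbf A_+^T=\mathbf A_-\mathbf A_-^T$, and both matrices are invertible because **A** has rank $n$.

Thus $\mathbf U=\mathbf A_+^{-1}\mathbf A_-$ is orthogonal, its entries have rational squares, and $[\mathbf I,\mathbf U]$ has the same Spark as **A**. Since $n=L/2+1$, an algorithm as in the statement would contradict Theorem 2. ∎

**Uniqueness in Phase Retrieval.** Suppose a signal $x\in\mathbf R^N$ is observed only through the magnitudes $|\langle x,\underline d_i\rangle|$. These determine every $x$ up to sign if and only if, in each partition of the atoms into two parts, one part spans $\mathbf R^N$ (22).

The fewest measurements that can suffice is $L=2N-1$. At this value the criterion says that every $N$ atoms span. Theorem 2 with $N=(L+1)/2$ gives:

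**Theorem 6.** *Assume H. For no $\varepsilon>0$ can a randomized algorithm decide, in time $(4-\varepsilon)^N|\mathbf D|^{O(1)}$, whether the magnitude measurements from $2N-1$ given integer vectors determine every signal in $\mathbf R^N$ up to sign.*

---

1. Donoho, D. L. & Elad, M. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 2197–2202.
2. Khachiyan, L. (1995) *J. Complexity* **11,** 138–153.
3. Alexeev, B., Cahill, J. & Mixon, D. G. (2012) *J. Fourier Anal. Appl.* **18,** 1167–1194.
4. Tillmann, A. M. & Pfetsch, M. E. (2014) *IEEE Trans. Inf. Theory* **60,** 1248–1259.
5. Bhattiprolu, V., Guruswami, V., Lee, E. & Ren, X. (2024) arXiv:2410.02636.
6. Erickson, J. (1999) *SIAM J. Comput.* **28,** 1198–1214.
7. Horowitz, E. & Sahni, S. (1974) *J. ACM* **21,** 277–292.
8. Gupte, A. & Vaikuntanathan, V. (2021) arXiv:2106.03131.
9. Stephens-Davidowitz, N. & Vaikuntanathan, V. (2019) in *Proc. 60th IEEE Symposium on Foundations of Computer Science*, pp. 287–301.
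10. Williams, R. (2018) in *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, pp. 1207–1215.
11. Chen, L. (2020) *Theory Comput.* **16,** article 4.
12. Saha, B., Xu, Y. & Ye, C. (2026) arXiv:2606.25887.
13. Beigel, R. & Tarui, J. (1994) *Comput. Complexity* **4,** 350–366.
14. Impagliazzo, R., Paturi, R. & Zane, F. (2001) *J. Comput. Syst. Sci.* **63,** 512–530.
15. OpenAI (2026) *The Exponential Time Hypothesis Is False*, preprint.
16. Alman, J., Li, B., Pant, N., Pratt, K. & Williams, R. (2026) arXiv:2611.05082.
17. Gandikota, V., Ghazi, B. & Grigorescu, E. (2018) *SIAM J. Comput.* **47,** 1547–1584.
18. Schuler, R. (2005) *J. Algorithms* **54,** 40–44.
19. Dantsin, E. & Wolpert, A. (2006) in *Theory and Applications of Satisfiability Testing* (Springer, Berlin), pp. 266–276.
20. Baran, I., Demaine, E. D. & Pătraşcu, M. (2008) *Algorithmica* **50,** 584–596.
21. Kim, J.-L. & Lee, Y. (2004) *J. Combin. Theory Ser. A* **105,** 79–95.
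22. Balan, R., Casazza, P. & Edidin, D. (2006) *Appl. Comput. Harmon. Anal.* **20,** 345–356.
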